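# A SHORT PROOF OF THE HOMOTOPY PATH THEOREM FOR A CLASS OF MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhang, Zhang and Liu that their combined homotopy has a smooth path to a K-K-T point, assuming bounded connected feasible sets, independent active gradients and the normal cone condition. Two blocks of the homotopy are solved explicitly, and one linear system then controls all remaining multipliers. The published statement needs two qualifications, and counterexamples show that neither can be omitted. The independence assumption must include $t=0$, where the original proof uses it. "Almost all initial points" must refer to a neighbourhood of the initial manifold. It may refer to the manifold itself under a spanning condition, which can always be met by listing constraints that are never active.

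*2020 Mathematics Subject Classification.* Primary: 90C30; Secondary: 90C29, 65H20.

*Key words and phrases.* Homotopy method, multiobjective optimization, equilibrium constraints, normal cone condition.

## 1. Introduction

Let $f,g,F,G$ map $\mathbb R^{n+m}$ into $\mathbb R^p,\mathbb R^s,\mathbb R^m,\mathbb R^l$, respectively. We consider the multiobjective optimization problem with equilibrium constraints (MOPEC)

$$\min f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad y\in S(x).\tag{1}$$

Here $S(x)$ consists of the points $y\in C(x)=\{v:G(x,v)\le0\}$ such that $F(x,y)^T(v-y)\ge0$ for all $v\in C(x)$. Throughout, $f,g,F$ are of class $C^3$ and $G$ is of class $C^4$.

For one objective, the basic theory of (1) is in [9]. For several objectives, necessary optimality conditions were obtained by Ye and Zhu [16] in 2003, by Bao, Gupta and Mordukhovich [1] in 2007, and by Mordukhovich [10] in 2009.

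Globally convergent homotopy methods go back to [4, 7, 13]. Feng, Lin and Yu [5] used a combined homotopy and the normal cone condition for nonconvex programs. Song and Yao [14] and Zhao, Zhang and Liu [18] treated multiobjective programs, and a recent treatment is [12]. The work closest to ours is that of Zhang, Zhang and Liu [17]. Their main result, Theorem 4.4, asserts that from almost every interior initial point a homotopy path leads to the K-K-T system of a reformulation of (1).

The proof in [17] keeps the objective weights as unknowns, as does [12]. It bounds the weights in a separate lemma, bounds the multipliers by a contradiction argument with four cases, and then examines three possible endings of the path. We use the same homotopy, but observe that the weights are constant and that the inequality multipliers are explicit. One limit in one linear system (Lemma 4.2) then replaces both boundedness arguments and also describes the start of the path.

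In its strongest reading the published statement is false, so we specify what is proved.

* In [17] independence of the active gradients is assumed for $t>0$, but the proof of Theorem 4.3 there also uses it at $t=0$. We obtain the path without the case $t=0$, and use that case only for boundedness and the existence of a limit point. Without it the K-K-T system may have no solution (Example 5.1).
* The initial points of [17] form a manifold of Lebesgue measure zero, while the Sard argument there varies them in all ambient directions. We prove the ambient version, for almost all data in a neighbourhood of this manifold. For the manifold's own measure the assertion can fail (Example 5.2). We prove it under a spanning condition that every problem satisfies once some never-active constraints are listed (Remark 3).

The tools are classical. The combination of Sard's theorem with the classification of curves comes from [4]. Eliminating the inequality multipliers is the usual passage to a logarithmic barrier [6]. Recovering multipliers by a left inverse is standard in penalty arguments [2]. No result of [17] is used.

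Section 2 recalls the reformulation, and Section 3 lists the assumptions and tools. The proof is in Section 4, the counterexamples are in Section 5, and Section 6 concludes.

## 2. Preparation

**Assumption 1.**

(A1) Each $G_i(x,\cdot)$ is convex.

(A2) $\nabla_yF+\sum_i(\nabla^2_{yy}G_i+\nabla_yG_i\nabla_yG_i^T)$ is positive definite wherever $g\le0$ and $G\le0$.

Put $\theta=(x,y,u)\in\mathbb R^N$, where $N=n+m+l$, and regard $f,g,G$ as functions of $\theta$. Let $e$ denote a vector of ones, let $U=\operatorname{diag}(u)$, and define

$$h(\theta,t)=\begin{pmatrix}F(x,y)+\nabla_yG(x,y)u\\ UG(x,y)+te\end{pmatrix},\qquad B(\theta)=\nabla_\theta h(\theta,t).$$

Gradients are columns, so $B$ is an $N\times(m+l)$ matrix. It does not depend on $t$. Under (A1) and a constraint qualification, (1) can be rewritten [9] as

$$\min f(\theta)\quad\text{s.t.}\quad g(\theta)\le0,\quad h(\theta,0)=0,\quad u\ge0,\quad G(\theta)\le0.\tag{2}$$

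Like the main theorem of [17], our results concern the K-K-T system of (2). Assumption 1 serves only to connect (1) with (2), and our proofs do not use it.

## 3. Some definitions and properties

For $t\in[0,1]$ let

$$\Omega_2(t)=\{\theta:g\le0,\ h(\theta,t)=0,\ u\ge0,\ G\le0\},\qquad \Omega_1(t)=\{\theta\in\Omega_2(t):g<0\}.$$

The inequality $G\le0$ follows from the other conditions when $t>0$. At $t=0$ we retain it from (2). Write $I(\theta)=\{i:g_i(\theta)=0\}$ and $\Lambda^{++}=\{\lambda\in\mathbb R^p_{++}:\sum_i\lambda_i=1\}$.

**Assumption 2.**

(A3) For $t\in(0,1]$ and $\theta\in\Omega_2(t)$, the matrix $[\nabla g_{I(\theta)}(\theta),\,B(\theta)]$ has full column rank.

(A4) For $t\in[0,1]$, the set $\Omega_1(t)$ is nonempty, bounded and connected.

(A5) If $\theta,\theta'\in\Omega_2(1)$ and $\theta'=\theta+\nabla g_{I(\theta)}(\theta)a+B(\theta)\beta$ with $a\ge0$, then $\theta'=\theta$.

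The next two conditions are assumed only where they are named.

(A3₀) The rank condition in (A3) also holds on $\Omega_2(0)$.

(A6) For $0<t<1$ and $\theta\in\Omega_1(t)$, the columns of $[\nabla g(\theta),\,B(\theta)]$ span $\mathbb R^N$.

**Remark 1.** (A5) is the normal cone condition of [17] at $t=1$, the only case used there. As printed in [17], it ranges over all $t\in[0,1]$ and forces $\Omega_2(t)\subset\Omega_2(1)$. This is impossible for $t<1$, since the two sets are nonempty and disjoint.

Recall that $0$ is a *regular value* of a map if the derivative is onto at every zero. We quote two classical results.

**Lemma 3.1** (Parametric Sard theorem; see [4]). *Let $Q$ be a $C^2$ manifold, let $D\subset\mathbb R^{d+1}$ be open, and let $\Phi:Q\times D\to\mathbb R^d$ be $C^2$. If $0$ is a regular value of $\Phi$, then it is a regular value of $\Phi(\omega,\cdot)$ for almost all $\omega\in Q$.*

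**Lemma 3.2** (See [8, Chapter 5]). *A connected one-dimensional manifold with exactly one boundary point is homeomorphic to $[0,\infty)$.*

The following lemma supplies a uniform bound that [17] uses tacitly. It can be skipped if the bound in (A4) is understood to be uniform in $t$.

**Lemma 3.3.** *Assume (A3) and (A4). Let $\tau\in[0,1]$, and assume (A3₀) if $\tau=0$. Then the sets $\Omega_2(t)$ with $t$ near $\tau$ lie in one ball.*

*Proof.* Let $\theta\in\Omega_2(\sigma)$ satisfy the rank condition. Since $\nabla(u_iG_i)\ne0$, we have $u_i-G_i>0$ at and near $\theta$. Hence, near $\theta$, the equation $u_i(-G_i)=t\ge0$ implies $u_i\ge0$ and $G_i\le0$.

The map $(g_{I(\theta)},h(\cdot,0))$ is a submersion at $\theta$, so it is open there. Thus every neighbourhood of $\theta$ meets $\Omega_1(t)$ for all $t\in[0,1]$ close enough to $\sigma$, including $t=\sigma$. In particular, for $\sigma$ near $\tau$, the set $\Omega_2(\sigma)$ is the closure of $\Omega_1(\sigma)$, and so it is bounded and connected.

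Take an open ball containing $\Omega_2(\tau)$. For $t$ near $\tau$, the set $\Omega_2(t)$ meets this ball by the above, and it misses the boundary sphere by compactness of the sphere. Being connected, it lies in the ball. ∎

## 4. Main results

Write $w=(\theta,\lambda,\alpha,\beta)$ and $A=\operatorname{diag}(\alpha)$. The K-K-T system of (2) is

$$\begin{gathered}\nabla f(\theta)\lambda+\nabla g(\theta)\alpha+B(\theta)\beta=0,\qquad Ag(\theta)=0,\qquad \textstyle\sum_i\lambda_i=1,\\ \theta\in\Omega_2(0),\qquad\lambda\ge0,\qquad\alpha\ge0.\end{gathered}\tag{3}$$

The data $\omega=(\theta^0,\lambda^0,\alpha^0)$ of the homotopy range over

$$P=\{\theta^0\in\mathbb R^N:g(\theta^0)<0\}\times\Lambda^{++}\times\mathbb R^s_{++}.$$

The initial points of [17] are the points $w^0=(\omega,0)$ with $\omega$ in

$$P_0=\Omega_1(1)\times\Lambda^{++}\times\mathbb R^s_{++}.$$

By (A3), $P_0$ is a $C^3$ submanifold of $P$ of codimension $m+l$. Put $c_i=-\alpha^0_ig_i(\theta^0)>0$. The homotopy of [17], with any exponent $q>0$ taken componentwise, is

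$$H_\omega(w,t)=\begin{pmatrix}(1-t)\big(\nabla f(\theta)\lambda+\nabla g(\theta)\alpha\big)+B(\theta)\beta+t(\theta-\theta^0)\\ h(\theta,t)\\ Ag(\theta)+tc\\ (1-t)\big(1-\sum_i\lambda_i\big)e-t\big(\lambda^q-(\lambda^0)^q\big)\end{pmatrix}.\tag{4}$$

Let $H_\omega^{-1}(0)$ denote the set of its zeros with $0<t\le1$, $\theta\in\Omega_2(t)$, $\lambda\ge0$ and $\alpha\ge0$. At $t=0$ the same conditions give (3).

**Lemma 4.1.** *Let $0<t\le1$. Then $(w,t)\in H_\omega^{-1}(0)$ if and only if $g(\theta)<0$, $u>0$,*

$$\lambda=\lambda^0,\qquad\alpha_i=\frac{tc_i}{-g_i(\theta)}\quad(i=1,\dots,s),\tag{5}$$

*and*

$$R_\omega(\theta,\beta,t):=\begin{pmatrix}(1-t)\nabla f(\theta)\lambda^0+t(1-t)\sum_i\dfrac{c_i\nabla g_i(\theta)}{-g_i(\theta)}+B(\theta)\beta+t(\theta-\theta^0)\\ h(\theta,t)\end{pmatrix}=0.\tag{6}$$

*Proof.* The equations $u_iG_i=-t$ and $\alpha_ig_i=-tc_i$ give the strict inequalities and the formula for $\alpha$. Put $d=1-\sum_i\lambda_i$. If $(1-t)d\ne0$, the last block of (4) says that every $\lambda_i-\lambda_i^0$ has the sign of $d$. This is impossible, because these numbers add up to $-d$. So $(1-t)d=0$, and the last block gives $\lambda=\lambda^0$. The rest, including the converse, is substitution. ∎

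**Remark 2.** The zero set is therefore unchanged if $\lambda$ is restricted to the simplex, as in [17]. With that restriction the sign between the two terms of the last block is also immaterial.

The map $R_\omega$ is $C^2$, jointly with $\omega$, where $g<0$. We call $\omega$ *regular* if $0$ is a regular value of $R_\omega$ on the open set $D=\{(\theta,\beta,t):g<0,\ u>0,\ 0<t<1\}$.

**Lemma 4.2.** *Assume (A3)–(A5). Let $\omega_k\to\omega$ in $P$, $(w_k,t_k)\in H_{\omega_k}^{-1}(0)$ and $t_k\to\tau$. If $\tau=0$, assume also (A3₀).*

(a) *If $\tau<1$, then $(w_k)$ has a convergent subsequence.*

(b) *If $\tau=1$ and $\omega\in P_0$, then $w_k\to w^0=(\omega,0)$.*

*Proof.* By Lemma 3.3 we may pass to a subsequence with $\theta_k\to\theta^*\in\Omega_2(\tau)$. Let $I=I(\theta^*)$. By (5), the weights $\lambda_k$ and the multipliers $\alpha_{k,i}$ with $i\notin I$ converge. The first block of (4) reads

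$$M_k\begin{pmatrix}(1-t_k)\alpha_{k,I}\\ \beta_k\end{pmatrix}=t_k(\theta_k^0-\theta_k)-(1-t_k)\Big(\nabla f(\theta_k)\lambda_k+\sum_{i\notin I}\alpha_{k,i}\nabla g_i(\theta_k)\Big),\tag{7}$$

where $M_k=[\nabla g_I(\theta_k),\,B(\theta_k)]$. The right side converges, and $M_k$ tends to a matrix of full column rank. Multiplying by $(M_k^TM_k)^{-1}M_k^T$ for large $k$, we find that $((1-t_k)\alpha_{k,I},\beta_k)$ converges to some $(a,\beta^*)$ with $a\ge0$. This proves (a).

In case (b), the limit of (7) is

$$\theta^0=\theta^*+\nabla g_I(\theta^*)a+B(\theta^*)\beta^*,$$

so $\theta^*=\theta^0$ by (A5). Then $I=\emptyset$, (A3) gives $\beta^*=0$, and (5) gives $\alpha_k\to\alpha^0$. Since this argument applies to every subsequence, $w_k\to w^0$. ∎

**Theorem 4.3.** *Assume (A3)–(A5). There is an open set $W$ with $P_0\subset W\subset P$ such that the following hold.*

(i) *For $\omega\in W$, the set $H_\omega^{-1}(0)$ has exactly one point with $t=1$. For $\omega\in P_0$ this point is $(w^0,1)$.*

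(ii) *For regular $\omega\in W$, the component $\Gamma_\omega$ of $H_\omega^{-1}(0)$ containing this point is a $C^2$ curve that starts there and along which $t\to0$. If $(w^*,0)$ is a limit point of $\Gamma_\omega$, then $w^*$ solves (3).*

(iii) *Almost all $\omega\in W$ are regular. Under (A6), almost all $\omega\in P_0$, for the measure of the manifold $P_0$, are regular as well.*

(iv) *Under (A3₀), each curve in (ii) is bounded and its limit set at $t=0$ is nonempty. In particular, (3) has a solution.*

*Proof.* (i) Fix $\bar\omega\in P_0$, with first component $\bar\theta$. Then $R_{\bar\omega}(\bar\theta,0,1)=0$, and the Jacobian in $(\theta,\beta)$ at this point is

$$\begin{pmatrix}I_N&B\\ B^T&0\end{pmatrix}.$$

It is invertible because $B$ has full column rank. By the implicit function theorem, for $(\omega,t)$ near $(\bar\omega,1)$, equation (6) has exactly one solution in a fixed small neighbourhood of $(\bar\theta,0)$, and this solution is $C^2$ in $(\omega,t)$. By Lemma 4.2(b), no point of $H_\omega^{-1}(0)$ has $(\theta,\beta)$ outside that neighbourhood once $(\omega,t)$ is close enough to $(\bar\omega,1)$.

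Hence there are $\varepsilon\in(0,1)$ and an open neighbourhood of $\bar\omega$ such that, for each $\omega$ in it,

$$H_\omega^{-1}(0)\cap\{t\ge1-\varepsilon\}\ \text{ is the graph of a $C^2$ function of }t\in[1-\varepsilon,1].\tag{8}$$

Let $W$ be the union of these neighbourhoods. This proves (i), since $(w^0,1)\in H_\omega^{-1}(0)$ for $\omega\in P_0$.

(ii) By regularity, Lemma 4.1 and (8), the set $H_\omega^{-1}(0)$ is a one-dimensional $C^2$ manifold whose only boundary point is the point in (i). Lemma 3.2 gives a homeomorphism $r\mapsto(w(r),t(r))$ of $[0,\infty)$ onto $\Gamma_\omega$.

For $\delta>0$, the set $H_\omega^{-1}(0)\cap\{t\ge\delta\}$ is closed, and it is bounded by (8) and Lemma 4.2(a). As components are closed, $\Gamma_\omega\cap\{t\ge\delta\}$ is compact. Thus $t(r)<\delta$ for all large $r$, that is, $t(r)\to0$. Limit points at $t=0$ satisfy (3) by continuity.

(iii) Use $(\theta^0,\lambda^0,c)$ as coordinates on $P$, and regard $R$ as a map on $P\times D$. Its second block depends only on $(\theta,t)$, and the $\theta$-derivative $B^T$ of that block is onto at every zero. So $0$ is a regular value of $R$ provided the first block has a surjective derivative in the remaining variables.

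On $P\times D$ this holds because the derivative in $\theta^0$ is $-tI_N$. On $P_0\times D$ it follows from (A6), because the derivative in $(c,\beta)$ consists of positive multiples of the $\nabla g_i$ and the columns of $B$. Apply Lemma 3.1 in each case.

(iv) Lemma 4.2(a) now covers $\tau=0$, so together with (8) it bounds all of $H_\omega^{-1}(0)$. Hence $w(r)$ has a limit point as $r\to\infty$. Regular data exist by (iii), so (3) is solvable. ∎

**Remark 3.** Condition (A6) restricts only the way the problem is written. Append to $g$ the $n+m$ functions $-\exp(x_j)$ and $-\exp(y_j)$. They are negative everywhere. So they change neither the feasible sets, the active sets nor the other assumptions, and their multipliers in (3) vanish.

Their gradients span the $(x,y)$-directions. For $t>0$, the $u$-part of $\nabla(u_iG_i)$ is $G_i\ne0$ times the $i$th unit vector. Thus (A6) holds. For every problem satisfying (A3₀) and (A3)–(A5), written in this way, Theorem 4.3 gives the full conclusion of [17, Theorem 4.4] for almost all points of the initial manifold. In (6) the new constraints only add a term $t(1-t)v$ with a constant vector $v$, which is a familiar perturbation in homotopy methods.

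Without (A6), every initial point is still joined to a solution by a connected set, in the spirit of Browder [3].

**Corollary 4.4.** *Assume (A3₀) and (A3)–(A5). For every $\omega\in P_0$ there is a compact connected set that contains $(w^0,1)$ and meets $\{t=0\}$. Its points with $t>0$ lie in $H_\omega^{-1}(0)$, and its points with $t=0$ solve (3).*

*Proof.* Take regular $\omega_k\to\omega$ in $W$. Each $\Gamma_{\omega_k}$ is bounded, and by Lemma 4.2 so is their union. The nonempty compact connected subsets of a compact metric space form a compact space in the Hausdorff metric [11, Chapter IV]. So a subsequence of the closures of the $\Gamma_{\omega_k}$ converges to a compact connected set meeting $\{t=0\}$ and $\{t=1\}$. The other assertions follow from continuity and Theorem 4.3(i). ∎

## 5. Two examples

Both examples have $C^\infty$ data and a convex set $\{g\le0\}$, and both satisfy (A1)–(A5). The number $p$ of objectives is arbitrary.

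**Example 5.1** (Condition (A3₀) cannot be omitted). Let $n=m=l=s=1$ and

$$f_i=y^2+y-x,\qquad g=x^2-1,\qquad F=y-x,\qquad G=-y.$$

Conditions (A1) and (A2) are immediate. We have $h=(y-x-u,\ t-uy)$, so $\Omega_2(t)$ is the arc

$$y=\tfrac12\big(\sqrt{x^2+4t}+x\big),\qquad u=\tfrac12\big(\sqrt{x^2+4t}-x\big),\qquad|x|\le1.$$

This gives (A4). Condition (A3) holds because $\det\partial h/\partial(y,u)=-(y+u)\neq0$ for $t>0$ and $g'(\pm1)\ne0$.

To check (A5), let $T=d\theta/dx$ be the tangent of $\Omega_2(1)$ at $\theta$. Each coordinate is monotone along the arc, so $(x'-x)\,T^T(\theta'-\theta)>0$ for every other point $\theta'$ of the arc. If $\theta'-\theta=a\nabla g+B\beta$, this product equals $a\,g'(x)(x'-x)$. That number is at most $0$, since $a\ge0$ and $a=0$ except at the endpoints. So (A5) holds.

The first equation of (3) reads

$$-1+2\alpha x-\beta_1=0,\qquad 2y+1+\beta_1-u\beta_2=0,\qquad\beta_1+y\beta_2=0.$$

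If $y=0$, then $\beta_1=0$ and $2\alpha x=1$, although $x=-u\le0$. If $y\ne0$, then $u=0$ and $x=y$, and the first two equations add up to $2(\alpha+1)y=0$. Both cases are impossible, so (3) has no solution.

**Example 5.2** (Condition (A6) cannot be omitted for the measure of $P_0$). Let $n=l=s=1$ and $m=2$. Choose a smooth function $b$ with bounded derivative such that $b=-1$ on $(-\infty,\frac12]$ and $b(1)=1$. Choose a smooth even function $g=g(x)$ with $g=-1$ on $[-1,1]$, $g'>0$ on $(1,\infty)$ and $g(2)=0$. Put

$$F=\big(\eta(y_1-b(y_2)x),\ 1\big)^T,\qquad G=-y_2,$$

where $\eta>0$ and $\eta\sup|b'|^2<1$.

Condition (A1) is clear. The matrix in (A2) has rows $(\eta,-\eta xb')$ and $(0,1)$, so it is positive definite for $|x|\le2$. Moreover

$$\Omega_2(t)=\{(x,\ b(t)x,\ t,\ 1):|x|\le2\},$$

and on this segment $\det\partial h/\partial(y_1,y_2,u)=-\eta$. Thus (A3), (A3₀) and (A4) hold, and (A5) follows as in Example 5.1.

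Define the $C^\infty$ function

$$\psi(x,t)=\exp\Big(-\frac1{(t-1/4)^2}\Big)\Big(x-\sin\frac1{t-1/4}\Big),\qquad\psi(x,\tfrac14)=0.$$

By integrating in $x$ and cutting off in $t$, choose a smooth $\phi$ such that $(1-t)\phi_x(x,t)+2tx=\psi(x,t)$ for $t\le\frac12$. Set every $f_i=\phi(x,y_2)$.

Take any $\omega\in P_0$, so that $\theta^0=(x^0,x^0,1,1)$, and consider a zero with $\frac14<t\le\frac12$. The vector $(1,-1,0,0)$ is orthogonal to $\theta^0$ and to the columns of $B(\theta)$. Its inner product with the first block of (6) gives

$$\psi(x,t)+t(1-t)c\,\frac{g'(x)}{-g(x)}=0.$$

For $|x|>1$ both terms have the sign of $x$, and for $|x|\le1$ the second term vanishes. Therefore $x=\sin\frac1{t-1/4}$, which has no limit as $t\downarrow\frac14$. So, for *every* $\omega\in P_0$, no continuous path in $H_\omega^{-1}(0)$ starting at $(w^0,1)$ reaches $t=\frac14$.

A similar failure of path-connectedness for smooth equations is known in bifurcation theory [15].

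## 6. Conclusion

The weights in the homotopy of [17] are constant and its inequality multipliers are explicit. The linear system (7) controls the remaining unknowns. Under (A3₀) and (A3)–(A5), this yields a bounded smooth path whose limit points at $t=0$ are K-K-T points, for almost all data near the initial manifold. Under (A6), which can always be arranged, the same holds for almost all points of that manifold. The two examples show that these qualifications of the published statement cannot simply be dropped.
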